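# Spectral Generalization Bounds for GCNs: A Short Proof by Lower Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of *A Spectral Characterization of Generalization in GCN: Escaping the Curse of Dimensionality* bounds the generalization error of a graph convolutional network (GCN) by the metric entropy of its filter spectra. We show that the theorem is false as printed, and we give a short, self-contained proof of a corrected version. The corrected inequality has the same form and the same spectral entropy, at any depth and with any number of channels. It needs different constants, a tail condition on the loss, and one extra term that vanishes unless the failure probability is below $3e^{-N}$. A change of each kind is necessary. The proof treats the two signs of the error separately: one needs only lower tails of nonnegative variables, and the other needs only a single network.

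## 1 Introduction

A graph filter may have arbitrarily many coefficients, but on a fixed graph it acts only through its frequency response. The paper named above, cited here as [S], uses this observation to state generalization bounds that do not depend on the filter length. The spectral viewpoint and the form of the bound are due to [S].

The argument for its Theorem 1 imports a uniform concentration lemma from Tadipatri et al. (2025). It restricts the inputs to a ball, estimates the projection error, and seeks a radius that meets three competing constraints. We know of no other proof. The Fourier-domain bounds of Martirosyan et al. (2026) concern a different, transductive problem.

**Paper contributions.**

**(i).** We give counterexamples to the printed theorem (Proposition 1). That statement cannot be proved, so our result is a corrected one.

**(ii).** We prove the corrected theorem from one induction over layers and one scalar inequality (Theorem 1). The proof cites no concentration theorem and does not truncate the data.

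**(iii).** For nonnegative losses, our added hypothesis is necessary (Proposition 2). For these losses, Theorem 1 therefore covers every instance in which the bound of [S] holds with any finite constants.

**(iv).** We compute the constants for regression losses and recover the bound of order $K\sqrt{Ln_x/N}$, up to a logarithm (Corollaries 1 and 2).

We set up the problem in §2, state the results in §3, and conclude in §4. The whole proof of the theorem is in §A.1.

**Notation.** Unmarked norms are Euclidean, and $u_+=\max\{u,0\}$. A real variable $Z$ is sub-Gaussian with proxy $v$ if $\mathbb E e^{s(Z-\mathbb EZ)}\le e^{s^2v/2}$ for all real $s$. A vector has proxy $v$ if its projections on all unit vectors do. We write
$$\|f\|_\psi=\inf\{c>0:\mathbb E e^{|f|/c}\le2\},$$
and call $f$ sub-exponential if this is finite. This is a norm, and it is monotone in $|f|$. Losses and the events considered are taken to be measurable.

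## 2 Problem Formulation

**Graph convolutional networks.** Layer $l\in\{1,\dots,L\}$ has $C_l$ output channels, a fixed real symmetric matrix $S_l$ of order $d_{l-1}$, and a map $\rho_l:\mathbb R^{d_{l-1}}\to\mathbb R^{d_l}$ consisting of activation followed by pooling. Here $d_0=n_x$, $d_L=n_y$ and $C_0=C_L=1$. A filter $\mathbf h\in\mathcal H$ acts by $\mathbf h(S_l)=\sum_kh_kS_l^k$. A network $\mathbf H\in\mathscr H$ chooses one filter for each layer and channel pair, and computes
$$\mathbf x_0^1=\mathbf x,\qquad \mathbf x_l^c=\rho_l\Big(\sum_{k=1}^{C_{l-1}}\mathbf h_l^{(c,k)}(S_l)\,\mathbf x_{l-1}^k\Big),\qquad \Phi(\mathbf H,\mathbf x)=\mathbf x_L^1 .$$

The spectrum $\mathcal F_l\mathbf h$ is the vector of values $\mathbf h(\lambda)$ at the eigenvalues of $S_l$. Let $\mathcal N$ denote the covering number, with centers in the set being covered, and put
$$B_l=\sup_{\mathbf h\in\mathcal H}\|\mathcal F_l\mathbf h\|,\qquad L_{\mathcal X}=\prod_{l}C_lB_l,\qquad \mathcal E(r)=\sum_{l}C_lC_{l-1}\ln\mathcal N(\mathcal F_l\mathcal H,\|\cdot\|,r).$$

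**Statistical learning problem.** Let $(\mathbf x_i,\mathbf y_i)$, $1\le i\le N$, be independent copies of $(\mathbf x,\mathbf y)$. Write $\ell_{\mathbf H}=\ell(\mathbf y,\Phi(\mathbf H,\mathbf x))$. Its expectation is $\mathcal R(\mathbf H)$ and its sample mean is $\mathcal R_N(\mathbf H)$. For a function $f$ of the data, set
$$\Delta f=\mathbb Ef-\frac1N\sum_{i=1}^Nf(\mathbf x_i,\mathbf y_i).$$
The generalization error is $\mathrm{GE}(\mathbf H)=|\Delta\ell_{\mathbf H}|$, and $\hat{\mathbf H}_N$ is any global minimizer of $\mathcal R_N$.

Under Assumptions 1 and 2 below, Theorem 1 of [S] asserts that, with probability at least $1-\delta$,
$$\mathrm{GE}(\hat{\mathbf H}_N)\le\inf_{\varepsilon\in(0,K]}\left(2\varepsilon+K\sqrt{\frac{\ln(3/\delta)+\mathcal E(\varepsilon/K'')}{2N}}\right).\tag{1}$$
There $K$ has the value
$$K_0=n_y\zeta\big[(L_{\mathcal X}^2+L_g^2)\sigma^2+\sigma_e^2\big],$$
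and $K''$ is the maximum of $K+1$ and a quantity depending only on the network class and $\mathbb E\|\mathbf x\|$.

**Existing approaches.** The tools we combine are classical.

- *Two-sided nets.* The textbook route applies Bernstein's inequality at every point of a net. It must also control the sample mean of a random Lipschitz modulus; compare condition $(C_3)$ of Balázs et al. (2016). Applied directly, it leaves a term of order $\mathcal E/N$ that is absent from (1).
- *Brackets.* Bracketing pays for discretization in expectation only (van der Vaart, 1998, Example 19.7). Its one-sided form goes back to Wald (1949).
- *Lower tails.* Sums of nonnegative variables have Gaussian lower tails under a second moment alone (Maurer, 2003). This asymmetry is exploited in learning theory by Mendelson (2014) and Eshima et al. (2026). The preprint [F] also applies Maurer's inequality to empirical risks.
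- *Optimal values.* Comparing an empirical minimum with one population minimizer is standard in stochastic programming; see Guigues et al. (2016).

We use the last three ideas in place of the first.

**Limitations of the printed statement.** The following examples are verified in §A.2.

**Proposition 1.** *There are instances satisfying Assumptions 1 and 2, with $L=n_y=1$ and $\ell(y,u)=(y-u)^2/2$, of each of the following kinds.*

*(a) Given any odd $N$ and $\delta\in(0,1)$, the data are bounded and (1), with the printed constants, fails with probability one.*

*(b) We have $\mathbb E\mathbf x=0$, $g(0)=0$ and $K_0=1$, but (1) at $\delta=1/2$ for all large $N$ requires $K\ge n_x/6$.*

*(c) We have $\mathcal E\equiv0$, but for every $N$ and all small $\delta$, the error exceeds $\frac12\big(\ln(3/\delta)/N-1\big)$ with probability greater than $\delta$.*

**Discussion.** By (a), $K$ must account for an offset between predictions and targets. By (b), it may have to grow with the number of nodes. By (c), no finite constants make (1) true for all $\delta$.

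## 3 Main Result

### 3.1 Standing Assumptions

**Assumption 1.** *The input $\mathbf x$ is sub-Gaussian with proxy $\sigma^2$. The target is $\mathbf y=g(\mathbf x)+\mathbf e$, where $g$ is $L_g$-Lipschitz and $\mathbf e$ is independent of $\mathbf x$ and sub-Gaussian with proxy $\sigma_e^2$.*

**Assumption 2.** *Each $\ell(\mathbf y,\cdot)$ is convex with $\zeta$-Lipschitz gradient, where $\zeta>0$. Each $\rho_l$ is $1$-Lipschitz, and each $\mathcal F_l\mathcal H$ is compact.*

These are the hypotheses of [S], with the usual definition of sub-Gaussianity. Nonexpansive pooling is used there implicitly, in its Lemma 6. From compactness we need only that $B_l<\infty$ and that $\hat{\mathbf H}_N$ exists.

Neither assumption restricts how the loss depends on $\mathbf y$. For example, they allow $(y-u)^2/2+y^4$ with Gaussian $y$. We add a condition on the loss of the zero prediction. Let $a=\|\nabla\ell(\mathbf y,0)\|$, with the gradient taken in the second argument.

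**Assumption 3.** *The variables $\ell(\mathbf y,0)$ and $a^2$ are sub-exponential.*

If $\ell\ge0$, the condition on $a^2$ follows from the one on $\ell(\mathbf y,0)$ (§A.3). For squared and Huber losses, Assumption 3 follows from Assumption 1.

### 3.2 The Generalization Bound

Starting from $m_0=\|\mathbf x\|$ and $D_0=0$, define
$$m_l=\|\rho_l(0)\|+C_{l-1}B_lm_{l-1},\qquad D_l=C_{l-1}(B_lD_{l-1}+m_{l-1}),\qquad G=(a+\zeta m_L)D_L .$$
Both $m_L$ and $D_L$ are affine in $\|\mathbf x\|$. When all $\rho_l(0)=0$ and $B_l>0$, they equal $L_{\mathcal X}\|\mathbf x\|$ and $L_{\mathcal X}\|\mathbf x\|\sum_lB_l^{-1}$.

Set $w=0$ if $\ell\ge0$, and $w=am_L-\ell(\mathbf y,0)$ otherwise. The only role of $w$ is to make a signed loss nonnegative.

**Theorem 1.** *Under Assumptions 1–3, choose positive numbers*
$$K\ge2\sqrt2\Big(\sup_{\mathbf H}\|\ell_{\mathbf H}+w\|_\psi+\|w\|_\psi\Big),\qquad K''\ge\mathbb EG .$$
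*Both right-hand sides are finite. For every $N\ge1$ and $\delta\in(0,1]$, with probability at least $1-\delta$, every global minimizer $\hat{\mathbf H}_N$ satisfies*
$$\mathrm{GE}(\hat{\mathbf H}_N)\le\inf_{\varepsilon>0}\left(2\varepsilon+K\sqrt{\frac{\ln(3/\delta)+\mathcal E(\varepsilon/K'')}{2N}}\right)+K\left(\frac{\ln(3/\delta)}N-1\right)_+ .\tag{2}$$
*In particular, (1) holds with these constants whenever $\delta\ge3e^{-N}$.*

**Remarks.** There is no restriction on the entropy relative to $N$. The last term has the right order as $\delta\to0$, by Proposition 1(c). If one also takes $K\ge\mathbb EG$, the formula of [S] for $K''$ can be kept, since it is at least $K+1$. Then $K$ is the only definition that changes.

**Proof outline.** To bound $\mathcal R-\mathcal R_N$, we place one nonnegative function below all the losses in each ball of a spectral net. Only the lower tails of these functions matter, and those tails are Gaussian at every scale. To bound $\mathcal R_N-\mathcal R$ at $\hat{\mathbf H}_N$, we compare with one fixed network of nearly minimal risk, so no net is needed.

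The added assumption cannot be weakened for nonnegative losses.

**Proposition 2.** *Suppose Assumptions 1 and 2 hold, $\ell\ge0$, and the risks are finite. If (1) or (2) holds for all $N$ and $\delta$ with some fixed finite $K,K''>0$, then Assumption 3 holds.*

**Limitations.** As in the theorem of [S], the graph operators are fixed and the bound concerns global minimizers. We have not optimized the numerical constants.

### 3.3 Explicit Constants and Independence of the Filter Length

**Corollary 1.** *Suppose Assumptions 1 and 2 hold, $\ell\ge0$, and $\ell(\mathbf y,\mathbf y)=0$ for all $\mathbf y$. Then Assumption 3 holds, and the following choices are admissible in Theorem 1.*

*(a) With $b_0=\sup_{\mathbf H}\|g(\mathbb E\mathbf x)+\mathbb E\mathbf e-\Phi(\mathbf H,\mathbb E\mathbf x)\|$, any positive*
$$K\ge16\zeta\big[n_x(L_{\mathcal X}^2+L_g^2)\sigma^2+n_y\sigma_e^2+b_0^2\big].$$
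*If $\|\mathbf x-\mathbb E\mathbf x\|\le R$ almost surely, $R^2$ may replace $n_x\sigma^2$.*

*(b) If every real $1$-Lipschitz function of $\mathbf x$ has proxy $\sigma^2$, then, with $b_1=\sup_{\mathbf H}\|\mathbb E[\mathbf y-\Phi(\mathbf H,\mathbf x)]\|$, any positive*
$$K\ge16\,(K_0+\zeta b_1^2).$$

**Remarks.** The factor $n_x$ in (a) is unavoidable, by Proposition 1(b). The hypothesis of (b) holds for Gaussian inputs. Tadipatri et al. (2025) assume Lipschitz concentration of this kind, but it is not among the assumptions of [S]. Under it, and with centered residuals, we recover the printed $K_0$ up to a factor of 16.

**Corollary 2.** *In Theorem 1, suppose $d_{l-1}\le n_x$ and $B_l\le1$ for all $l$, and let $p=n_x\sum_lC_lC_{l-1}$. For $3e^{-N}\le\delta\le1$, with probability at least $1-\delta$,*
$$\mathrm{GE}(\hat{\mathbf H}_N)\le K\sqrt{\frac pN}\left(2+\sqrt{\frac12\ln\Big(1+\frac{2K''}K\sqrt{\frac Np}\Big)}\right)+K\sqrt{\frac{\ln(3/\delta)}{2N}} .$$

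For single-channel networks $p=Ln_x$. The number of filter coefficients does not appear.

## 4 Conclusions

The spectral entropy bound of [S] holds once its constants, loss hypothesis and extreme tail are corrected. For a nonnegative loss, its proof needs lower tails on a finite net and one upper tail. The Lipschitz modulus of the network enters only through its mean.

## A Appendix

### A.1 Main Proofs

Define
$$d(\mathbf H,\mathbf H')=\max_{l,c,k}\big\|\mathcal F_l\mathbf h_l^{(c,k)}-\mathcal F_l\mathbf h_l'^{(c,k)}\big\|,\qquad q(t)=2\sqrt{t/N}+(t/N-1)_+ .$$

**Lemma 1.** *We have $\|\Phi(\mathbf H,\mathbf x)\|\le m_L$, $\ \ell_{\mathbf H}+w\ge0$, and $|\ell_{\mathbf H}-\ell_{\mathbf H'}|\le G\,d(\mathbf H,\mathbf H')$.*

*Proof.* Since $S_l$ is symmetric, $\mathbf h(S_l)$ has operator norm $\|\mathcal F_l\mathbf h\|_\infty\le\|\mathcal F_l\mathbf h\|$. Hence $\|\mathbf h(S_l)\mathbf u\|\le B_l\|\mathbf u\|$, and
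$$\|\mathbf h(S_l)\mathbf u-\mathbf h'(S_l)\mathbf u'\|\le B_l\|\mathbf u-\mathbf u'\|+\|\mathcal F_l\mathbf h-\mathcal F_l\mathbf h'\|\,\|\mathbf u'\|.$$
Summing over the $C_{l-1}$ incoming channels gives, by induction on $l$,
$$\|\mathbf x_l^c\|\le m_l,\qquad\|\mathbf x_l^c-\mathbf x_l'^c\|\le D_l\,d(\mathbf H,\mathbf H').$$
On the ball of radius $m_L$, the gradient of $\ell(\mathbf y,\cdot)$ has norm at most $a+\zeta m_L$, which gives the Lipschitz bound. Convexity gives $\ell_{\mathbf H}\ge\ell(\mathbf y,0)-am_L$, so $\ell_{\mathbf H}+w\ge0$. ∎

The next lemma gives forms of the inequalities of Bernstein and Maurer, with a common proof.

**Lemma 2.** *Let $\|f\|_\psi\le\kappa$ and $t>0$.*

*(a) $\mathbb P\big(-\Delta f>\kappa q(t)\big)\le e^{-t}$.*

*(b) If $f\ge0$, then $\mathbb P\big(\Delta f>2\kappa\sqrt{t/N}\big)\le e^{-t}$.*

*Proof.* We may assume $\kappa>0$. The inequality
$$e^{su}\le1+su+s^2(e^{|u|}-1)$$
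holds for $0<s\le1$ and all real $u$, by comparing power series. It also holds for all $s>0$ when $u\le0$, since then $e^{su}\le1+su+s^2u^2/2$.

Apply it to $U=f/\kappa$ in (a) and to $U=-f/\kappa$ in (b). As $\mathbb Ee^{|U|}\le2$, we get $\mathbb Ee^{sU}\le e^{s\mathbb EU+s^2}$. Independence and Markov's inequality give
$$\mathbb P\Big(-\Delta U>s+\frac t{sN}\Big)\le e^{-t}.$$
Take $s=\sqrt{t/N}$, except in (a) when $t>N$. In that case take $s=1$ and use $1+t/N\le q(t)$. ∎

**Proof of Theorem 1.** Put $t=\ln(3/\delta)$, $\kappa=\sup_{\mathbf H}\|\ell_{\mathbf H}+w\|_\psi$ and $\kappa'=\|w\|_\psi$. Fix $\varepsilon>0$ and let $r=\varepsilon/K''$.

**(I) Population risk above empirical risk.** Choose a minimal $r$-net of spectra for each filter position. Their product gives an $r$-net $\mathbf H_1,\dots,\mathbf H_M$ for $d$, with $\ln M=\mathcal E(r)$. Define
$$f_j=(\ell_{\mathbf H_j}+w-rG)_+ .$$
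By Lemma 1, whenever $d(\mathbf H,\mathbf H_j)\le r$,
$$0\le f_j\le\ell_{\mathbf H}+w\le f_j+2rG .$$
Taking $\mathbf H=\mathbf H_j$ shows that $\|f_j\|_\psi\le\kappa$. Now use the upper bound on $\ell_{\mathbf H}+w$ in expectation, and the lower bound $f_j$ on the sample. For every $\mathbf H$, this gives
$$\Delta\ell_{\mathbf H}\le2\varepsilon+\max_j\Delta f_j-\Delta w.\tag{3}$$

**(II) Empirical risk above population risk.** Fix a deterministic $\mathbf H^*$ with $\mathcal R(\mathbf H^*)\le\inf\mathcal R+2\varepsilon$. Then $\|\ell_{\mathbf H^*}\|_\psi\le\kappa+\kappa'$. Since $\mathcal R_N(\hat{\mathbf H}_N)\le\mathcal R_N(\mathbf H^*)$,
$$-\Delta\ell_{\hat{\mathbf H}_N}\le2\varepsilon-\Delta\ell_{\mathbf H^*}.\tag{4}$$

**(III) Union bound.** Each of the three statements
$$\max_j\Delta f_j\le2\kappa\sqrt{\frac{t+\ln M}N},\qquad-\Delta w\le\kappa'q(t),\qquad-\Delta\ell_{\mathbf H^*}\le(\kappa+\kappa')q(t)$$
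fails with probability at most $e^{-t}=\delta/3$. For the first, apply Lemma 2(b) to each $f_j$ at level $t+\ln M$. The other two are Lemma 2(a). When all three hold, (3) and (4) give
$$\mathrm{GE}(\hat{\mathbf H}_N)\le2\varepsilon+(\kappa+\kappa')\left[2\sqrt{\frac{t+\ln M}N}+\Big(\frac tN-1\Big)_+\right].$$
Since $\kappa+\kappa'\le K/(2\sqrt2)$, this proves (2) at the chosen $\varepsilon$.

The bounds for different $\varepsilon$ are deterministic. Choose a sequence of them that is nonincreasing and tends to their infimum. The failure events then increase, so their union still has probability at most $\delta$.

**Finiteness of the constants.** Let $Z$ be centered with proxy $v>0$, and let $\gamma$ be an independent standard Gaussian. Then
$$\mathbb Ee^{3Z^2/(8v)}=\mathbb Ee^{\gamma Z\sqrt{3/(4v)}}\le\mathbb Ee^{3\gamma^2/8}=2 .$$
By the triangle inequality, if each coordinate of $\mathbf u\in\mathbb R^n$ has proxy $v$, then
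$$\big\|\,\|\mathbf u-\mathbb E\mathbf u\|^2\big\|_\psi\le\tfrac83nv.\tag{5}$$
Thus $\|\mathbf x\|^2$ is sub-exponential. Smoothness gives $|\ell_{\mathbf H}|\le|\ell(\mathbf y,0)|+am_L+\zeta m_L^2/2$. So $|\ell_{\mathbf H}|$, $|w|$ and $G$ are bounded, uniformly in $\mathbf H$, by a constant multiple of the sub-exponential variable $1+|\ell(\mathbf y,0)|+a^2+\|\mathbf x\|^2$. ∎

### A.2 Proof of Proposition 1

**(a)** Take one node, $S_1=(1)$, $\rho_1$ the identity, and $\Phi(h,x)=hx$ with $|h|\le1/2$. Let $x$ be uniform on $\{\pm1\}$ and $y=b+x$, where $b>0$. Since $x^2=1$, the loss equals a constant plus $b(1-h)x$. For odd $N$, every sample and every $h$ therefore satisfy
$$\mathrm{GE}(h)=b(1-h)\Big|\frac1N\sum_ix_i\Big|\ge\frac b{2N}.$$
The printed constants and the entropy do not depend on $b$, so (1) fails for large $b$.

The sub-Gaussian condition in [S] is typeset with $t\sigma^2/2$ in place of $t^2\sigma^2/2$. With $\sigma^2=2$, this example satisfies both readings.

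**(b)** Take $\mathcal H=\{0\}$ and $\rho_1(\mathbf u)=u_1$, so that $\Phi\equiv0$ and $\mathcal E\equiv0$. Let $\mathbf x=\xi\mathbf z$, where $\xi$ and $\mathbf z$ are independent and uniform on $\{0,1\}$ and $\{\pm1\}^{n_x}$. Let $y=\|\mathbf x\|$. Then $\sigma=L_g=1$, $\sigma_e=0$ and $K_0=1$.

The loss is $n_x\xi/2$. By the central limit theorem, $\sqrt N\,\mathrm{GE}$ converges in law to $n_x|\gamma|/4$, with $\gamma$ standard Gaussian. Suppose $K<n_x/6$ and $\delta=1/2$. Since $\ln6<2$, the limiting probability that (1) holds is at most $\mathbb P(|\gamma|\le2/3)<1/2$.

**(c)** Keep this network and input, and let $y$ be independent standard Gaussian noise. Then $\mathrm{GE}\ge\frac12(y_1^2/N-1)$. With $t=\ln(3/\delta)$, we have $\mathbb P(y_1^2>t)=e^{-t/2+o(t)}$. This exceeds $3e^{-t}=\delta$ for large $t$. ∎

### A.3 Proof of Proposition 2

A gradient step of size $1/\zeta$ lowers the loss by at least $\|\nabla\ell\|^2/(2\zeta)$. Since $\ell\ge0$, it follows that $\|\nabla\ell\|^2\le2\zeta\ell$. In particular $a^2\le2\zeta\ell(\mathbf y,0)$, so it suffices to treat $\ell(\mathbf y,0)$.

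The same gradient bound and smoothness give $\ell(\mathbf y,\mathbf v)\le2\ell(\mathbf y,\mathbf u)+\zeta\|\mathbf u-\mathbf v\|^2$. Hence
$$\ell(\mathbf y,0)\le2\ell_{\mathbf H}+\zeta m_L^2,\qquad\ell_{\mathbf H}\le2\ell(\mathbf y,0)+\zeta m_L^2.\tag{6}$$
By (5), $m_L^2$ is sub-exponential. Finiteness of one risk and (6) then give $\sup\mathcal R<\infty$.

For $N\ge2$, apply the assumed bound with $\delta=3e^{-N}$ and $\varepsilon=K$. It gives a constant $A>0$, independent of $N$, such that $\mathcal R_N(\hat{\mathbf H}_N)\le A$ with probability at least $1-3e^{-N}$. On this event, the loss of $\hat{\mathbf H}_N$ at the first sample is at most $AN$. By (6),
$$\mathbb P\big(\ell(\mathbf y,0)-\zeta m_L^2>2AN\big)\le3e^{-N}\qquad(N\ge2).$$
Thus $(\ell(\mathbf y,0)-\zeta m_L^2)_+$ is sub-exponential, and so is $\ell(\mathbf y,0)$. ∎

### A.4 Proof of Corollary 1

The point $\mathbf y$ minimizes $\ell(\mathbf y,\cdot)$, so the gradient vanishes there. Hence $\ell(\mathbf y,\mathbf u)\le\zeta\|\mathbf y-\mathbf u\|^2/2$ and $a\le\zeta\|\mathbf y\|$. Assumption 3 follows from (5) and $\|\mathbf y\|\le\|g(0)\|+L_g\|\mathbf x\|+\|\mathbf e\|$.

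Layer $l$ multiplies the largest distance between corresponding channels by at most $C_{l-1}B_l$. Since $C_0=C_L=1$, the map $\Phi(\mathbf H,\cdot)$ is $L_{\mathcal X}$-Lipschitz. Put $\mathbf r=\mathbf y-\Phi(\mathbf H,\mathbf x)$, and note that $\|1\|_\psi=1/\ln2<8/3$.

**(a)** The triangle and Cauchy–Schwarz inequalities give
$$\|\mathbf r\|^2\le4\big[b_0^2+(L_{\mathcal X}^2+L_g^2)\|\mathbf x-\mathbb E\mathbf x\|^2+\|\mathbf e-\mathbb E\mathbf e\|^2\big].$$
By (5),
$$\|\ell_{\mathbf H}\|_\psi\le\tfrac{16}3\zeta\big[b_0^2+n_x(L_{\mathcal X}^2+L_g^2)\sigma^2+n_y\sigma_e^2\big].$$
For bounded inputs, use $\|\mathbf x-\mathbb E\mathbf x\|^2\le R^2$ in the middle term instead.

**(b)** By independence of the noise, each coordinate of $\mathbf r$ has proxy
$$(L_{\mathcal X}+L_g)^2\sigma^2+\sigma_e^2\le\frac{2K_0}{n_y\zeta}.$$
Since $\ell_{\mathbf H}\le\zeta(b_1^2+\|\mathbf r-\mathbb E\mathbf r\|^2)$, inequality (5) gives $\|\ell_{\mathbf H}\|_\psi\le\frac{16}3(K_0+\zeta b_1^2)$.

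In both cases $w=0$, and $2\sqrt2\cdot\frac{16}3<16$. ∎

### A.5 Proof of Corollary 2

A maximal $r$-separated subset of $\mathcal F_l\mathcal H$ is an $r$-net. The open balls of radius $r/2$ about its points are disjoint and lie in the ball of radius $1+r/2$. Comparing volumes shows that it has at most $(1+2/r)^{n_x}$ points. Thus $\mathcal E(r)\le p\ln(1+2/r)$. Take $\varepsilon=K\sqrt{p/N}$ in (2) and use $\sqrt{u+v}\le\sqrt u+\sqrt v$. ∎
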